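# Bias in Evaluation Processes: A Classification under Consistency and Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of bias in admissions and hiring describe an evaluation process as a map from a distribution of true utilities to a distribution of scores. We ask which maps are possible. We consider bounded utilities and scores with finite exponential moments. A process is *consistent* if the distribution of the total score does not depend on how independent components of utility are divided between two evaluations.

We classify the consistent processes that are *regular*, meaning that they satisfy boundedness, continuity, and differentiability conditions. They are exactly those whose score is the sum of a fixed noise, a deterministic additive shift, and a term specified by two self-adjoint operators $A$ and $B$, with $B$ of trace class. For matrices, this term has moment generating function $\det M(A+wB)/\det M(A)$, where $M$ is that of the true utility.

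Regularity is automatic for consistent processes that respect stochastic dominance. If such a process also distorts shape in a unit-free way, only three mechanisms remain: noise, multiplicative bias, and risk attitudes. Without unit-freeness, we exhibit a further kind of bias.

## 1 Introduction

Interviews, examinations, and peer review can give different score distributions to groups whose true utilities are identically distributed. To study interventions, one needs a model of this distortion. Kleinberg and Raghavan [KR18] scale utilities down, and Emelianov, Gast, Gummadi, and Loiseau [EGGL20] add group-dependent noise. Celis, Kumar, Mehrotra, and Vishnoi [CKMV23] seek a common explanation. They treat an evaluation process as a transformation of distributions and derive one from risk-averse loss minimization under an entropy constraint.

Conclusions about interventions depend on the model chosen, so it matters whether the list of mechanisms is complete. We answer this question for processes with a consistency property. The property holds in the first two models, and in the third when it is applied to each individual with squared loss.

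**Related work.** Homomorphisms from convolution semigroups to groups are studied by Ruzsa and Székely [RS88] and Mattner [Mat99]. Mu, Pomatto, Strack, and Tamuz [MPST24] show that monotone additive statistics are mixtures of certainty equivalents; see [Whi26] for a recent variant. There, the output is a single number.

The closest work with distributions as outputs is by Sandomirskiy and Tamuz [ST25]. They prove that Gibbs reweightings are the only support-preserving convolution endomorphisms of finitely supported measures on $\mathbb Z$ or $\mathbb Q$. We borrow their idea of extending the map to quotients of generating functions and studying quadratic factors. We do not assume that supports are preserved, and a much larger family appears.

The proofs use Stahl's theorem on the Bessis–Moussa–Villani conjecture [Sta13] and determinantal representations of polynomials [HV07, LPR05, GKVW16]. Lieb and Seiringer [LS12] extended Stahl's theorem to elementary symmetric functions of eigenvalues, and Section 5 needs a similar extension.

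**Our contributions.** Throughout, utilities are bounded and scores have finite exponential moments.

- We classify all regular consistent processes, up to a deterministic additive shift (Theorem 3.1). This includes all regular endomorphisms of the convolution semigroup of compactly supported distributions.
- We show that monotone consistent processes are regular, and that the unit-free ones are built from the known mechanisms. We also construct a monotone consistent process that is not built from them (Theorem 3.2).
- We show that, on asymptotically Gaussian populations, the operator term only contributes a shift and a rescaled variance (Corollary 3.3).
- We show that a monotone consistent process is determined by its behavior on populations with two utility levels (Corollary 3.4).

## 2 Model

Let $\mathcal P$ be the set of compactly supported probability measures on $\mathbb R$. Convergence in $\mathcal P$ means weak convergence with supports in a common bounded interval. Write
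$$M_\mu(z)=\int e^{zx}\,d\mu(x),\qquad K_\mu=\ln M_\mu,\qquad \bar K_\mu(w)=K_\mu(w)-wK_\mu'(0).$$
The *Gibbs reweighting* $\mu^\theta(dx)\propto e^{\theta x}\mu(dx)$ has mean $m_\mu(\theta):=K'_\mu(\theta)$. The *certainty equivalent* is $\mathrm{ce}_a(\mu):=K_\mu(a)/a$. At $a=0,-\infty,\infty$ it is the mean, minimum, and maximum, and $a<0$ expresses risk aversion. An *additive statistic* is a map $\Phi:\mathcal P\to\mathbb R$ with $\Phi(\mu*\nu)=\Phi(\mu)+\Phi(\nu)$.

An *evaluation process* $T$ assigns to each $\mu\in\mathcal P$ a distribution $T\mu$ whose moment generating function (MGF) is finite on $\mathbb R$. Different groups may face different processes. We set up the model in three steps.

**Step 1: Consistency.** Suppose that utility is a sum of independent components. The components are divided between two independent evaluations, whose scores are added. We call $T$ *consistent* if the law of the total does not depend on the division. Equivalently,
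$$T\mu*T\nu=T(\mu*\nu)*T\delta_0\qquad\text{for all }\mu,\nu\in\mathcal P.\tag{1}$$

**Step 2: Regularity and monotonicity.** The function
$$\Lambda_\mu:=\bar K_{T\mu}-\bar K_{T\delta_0}$$
describes the scores apart from their mean and the baseline noise $T\delta_0$. We call $T$ *regular* if the following hold for all real $w$.

- **R1 (Boundedness).** For each $R$ there is a constant $L_R$, independent of $w$, such that $|\Lambda_\mu(w)|\le L_R|w|$ whenever $\mu$ is supported in $[-R,R]$.
- **R2 (Continuity).** The map $\mu\mapsto\Lambda_\mu(w)$ is continuous.
- **R3 (Differentiability along mixtures).** For all $\mu,\nu$, the map $t\mapsto\Lambda_{(1-t)\mu+t\nu}(w)$ is differentiable on $(0,1)$.

We call $T$ *monotone* if it preserves first-order stochastic dominance. We call it *unit-free* if multiplying utilities by any $s>0$ replaces $\Lambda_\mu(w)$ by $\Lambda_\mu(sw)$.

**Step 3: Operator parameters.** Reweighting by $\theta$ and then scaling by $c$ gives a law $\nu$ with $m_\nu(w)=c\,m_\mu(\theta+wc)$. We now let $\theta$ and $c$ be operators. An *admissible pair* consists of a self-adjoint operator $A$, possibly unbounded, and a self-adjoint trace-class operator $B$ on a separable Hilbert space. We define $D_{A,B}\mu$ by
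$$m_{D_{A,B}\mu}(w)=\operatorname{tr}\big[B\,m_\mu(A+wB)\big],\qquad w\in\mathbb R.\tag{2}$$
The existence of such a distribution is part of our main theorem.

## 3 Theoretical results

**Theorem 3.1 (Characterization of regular consistent processes).**

*(a) For every admissible pair and every $\mu\in\mathcal P$, a unique $D_{A,B}\mu\in\mathcal P$ satisfies (2). For matrices, its MGF is $\det M_\mu(A+wB)/\det M_\mu(A)$.*

*(b) An evaluation process $T$ is consistent and regular if and only if*
$$T\mu=\eta*D_{A,B}\mu*\delta_{\Phi(\mu)}\qquad\text{for all }\mu\in\mathcal P,\tag{3}$$
*where $\eta$ is a distribution with finite MGF, $(A,B)$ is admissible, and $\Phi$ is an additive statistic.*

If $A$ and $B$ are diagonal with entries $\theta_j$ and $c_j$, then $D_{A,B}\mu$ is the law of $\sum_jc_jX_j$ for independent $X_j\sim\mu^{\theta_j}$. We call $T$ *classical* if it has a representation (3) of this kind.

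**Theorem 3.2 (Monotone processes).**

*(a) Every monotone consistent process is regular, and hence has the form (3).*

*(b) A process is monotone, consistent, and unit-free if and only if $T\mu$ is the law of*
$$Z+\sum_jc_jX_j+\int_{[-\infty,\infty]}\mathrm{ce}_a(\mu)\,d\rho(a).$$
*Here $Z$ has a fixed law with finite MGF, each $X_j\sim\mu$, and all these variables are independent. The $c_j\ge0$ are summable, and $\rho$ is a finite positive measure.*

*(c) There is a monotone consistent process that is not classical.*

**Corollary 3.3 (Gaussian populations).** *Let $T$ have the form (3). Let $\mu_n$ be the law of $(Y_1+\dots+Y_n)/\sqrt n$, where the $Y_i$ are i.i.d., bounded, and centered, with variance $s^2$. After centering, $T\mu_n$ converges weakly to the centered version of $\eta*\mathcal N(0,s^2\operatorname{tr}B^2)$.*

Thus a good fit of a shift-and-variance model on Gaussian populations says little about other populations. Two-level populations are far more informative.

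**Corollary 3.4 (Two-level populations).** *Suppose two regular consistent processes agree on all distributions on $\{0,1\}$. Then their outputs on every $\mu\in\mathcal P$ are translates of each other. If both are monotone, they are equal.*

The main work is the "only if" direction of Theorem 3.1(b). Its key steps are as follows.

1. The function $\Lambda$ is determined by what the process does to one conjugate pair $\zeta,\bar\zeta$ of zeros of $M_\mu$ (Section 6.2).
2. The process replaces this pair by a set of zeros that move holomorphically with $\zeta$, together with their conjugates (Section 6.3).
3. Green's identity on the resulting complex curve gives a summability bound (Section 6.4).
4. Every such curve comes from an admissible pair (Section 6.5).

## 4 Specific examples

**Earlier models.** Multiplicative bias [KR18] has $A=0$ and scalar $B\in(0,1)$. Implicit variance [EGGL20] has $A=0$, $B=1$, and Gaussian $\eta$. Applied to each individual with risk-averse squared loss, the program of [CKMV23, Section 7] has $A=0$, $B=1$, and a two-piece Gaussian $\eta$. Applied to a population with risk parameter $\alpha=1$, it has $B=0$, Gaussian $\eta$, and $\Phi$ equal to the mean.

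The population version with squared loss and $\alpha>1$ is not consistent. Its outputs are log-concave with fixed entropy, so each cumulant of order at least two is bounded. Under (1), the cumulants of $T(\mu^{*n})$ are affine in $n$, so all outputs would be translates of one density. But the second derivative of the output log-density is proportional to $1+(\alpha-1)\mu((-\infty,x])$.

**The Cauchy process.** Let $p(\theta)=1/(\pi(1+\theta^2))$. On $L^2(p)$, let $A$ be multiplication by $\theta$ and let $B$ be the projection onto the constants. For $\operatorname{Im}\zeta>0$ we have $\operatorname{tr}B(A-\zeta)^{-1}=-1/(\zeta+i)$. The resolvent identity then gives $\operatorname{tr}B(A+wB-\zeta)^{-1}=1/(w-\zeta-i)$. Hence $\mathsf C:=D_{A,B}$ satisfies
$$m_{\mathsf C\mu}(w)=\int m_\mu(\theta)\,p(\theta-w)\,d\theta.\tag{4}$$
This process moves every zero of $M_\mu$ one unit away from the real axis. For instance, it sends a fair coin on $\{0,\pi\}$ to the uniform distribution on $[0,\pi]$. It underlies Theorem 3.2(c).

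**The role of regularity.** Condition R1 cannot be dropped. For independent $X,X'\sim\mu$,
$$M_\mu(e^w)M_\mu(-e^w)=\sum_k\frac{\mathbb E(X-X')^{2k}}{(2k)!}e^{2kw}.$$
After normalization, this defines a consistent process satisfying R2 and R3. It fixes $\delta_0$ but has unbounded outputs, so it is not of the form (3).

Nor can R3 be dropped. Fix a nonzero continuous $\chi\ge0$ with compact support in the upper half-plane. Let $T\mu$ be the law of $\sum\pm\chi(\zeta)$, summed over the zeros of $M_\mu$ with independent fair signs. This process is consistent and satisfies R1 and R2, but it violates the harmonicity in Lemma 6.3(c).

## 5 Construction of the processes

We prove Theorem 3.1(a) and the "if" direction of (b), using two results.

**Theorem 5.1 (Stahl [Sta13]).** *For Hermitian matrices $A',B'$, there is a compactly supported finite positive measure $\nu$ with $\operatorname{tr}e^{A'+wB'}=\int e^{wx}d\nu(x)$.*

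The usual statement has $B'$ semidefinite. Adding a multiple of the identity removes this restriction.

**Theorem 5.2 (Lax conjecture [HV07, LPR05]).** *Let $P(z,s,w)$ be a real homogeneous polynomial with $P(1,0,0)=1$ that is real-rooted in $z$ for all real $s,w$. Then $P=\det(zI-sA'-wB')$ for real symmetric matrices $A',B'$.*

**Matrices.** Let $A,B$ be $n\times n$, and let $\xi_1,\dots,\xi_n$ be the eigenvalues of $sA+wB$. For $x\in\mathbb R^n$, put
$$P_x(z,s,w)=\prod_{\pi\in S_n}\Big(z-\sum_ix_i\xi_{\pi(i)}\Big).$$
This is symmetric in the $\xi_i$, so it is a real homogeneous polynomial in $(z,s,w)$. It satisfies the hypotheses of Theorem 5.2. Setting $s=1$ gives
$$\sum_{\pi}\exp\Big(\sum_ix_i\xi_{\pi(i)}\Big)=\operatorname{tr}e^{A'+wB'}.$$
By Theorem 5.1, the left side is positive definite along the imaginary $w$-axis. Its average over $x\sim\mu^{\otimes n}$ is $n!\prod_iM_\mu(\xi_i)=n!\det M_\mu(A+wB)$.

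By Bochner's theorem, the entire function $\det M_\mu(A+wB)/\det M_\mu(A)$ is therefore an MGF. Its logarithmic derivative is (2). If $\mu$ is supported in $[-R,R]$, then (2) is bounded by $R\|B\|_1$, and so is the support of $D_{A,B}\mu$.

**Operators.** Choose finite-rank orthogonal projections $\Pi_n$ whose ranges increase to a core for $A$. Put $A_n=\Pi_nA\Pi_n$ and $B_n=\Pi_nB\Pi_n$. Then $B_n\to B$ in trace norm, and $A_n+wB_n\to A+wB$ on the core.

Since $m_\mu$ is bounded and continuous, $m_\mu(A_n+wB_n)\to m_\mu(A+wB)$ strongly [RS80, Theorems VIII.20 and VIII.25]. So the right sides of (2) converge boundedly. The limit is continuous in $w$ for the same reason. After integration, the MGFs of $D_{A_n,B_n}\mu$ converge. These laws have uniformly bounded supports, so they converge to a law satisfying (2).

**Consistency and regularity.** Equation (2) is linear in $m_\mu$, so $D_{A,B}$ commutes with convolution and (3) is consistent. The right side of (2) integrates $m_\mu$ against a signed measure of total variation at most $\|B\|_1$. This gives R1, and R2 follows by bounded convergence.

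For $\mu_t=(1-t)\mu+t\nu$, we have $m_{\mu_t}=(1-\kappa)m_\mu+\kappa m_\nu$, where $\kappa=tM_\nu/M_{\mu_t}$. The derivative $\partial_t\kappa=\kappa(1-\kappa)/(t(1-t))$ is bounded uniformly in $\theta$, which gives R3. ∎

## 6 Characterization of regular consistent processes

We now prove the "only if" direction. Let $\mathbb H$ be the open upper half-plane. After Lemma 6.1, $T$ is assumed consistent and regular.

### 6.1 From scores to entire functions

**Lemma 6.1 (Entire extension).** *If $T$ is consistent, then $E_\mu:=e^{\Lambda_\mu}$ extends to an entire function, with $E_{\mu*\nu}=E_\mu E_\nu$ and $E_{\delta_x}=1$.*

*Under R1, for $\mu$ supported in $[-R,R]$, we have $|E_\mu(w)|\le e^{L_R|w|}$, and $E_\mu$ has at most $eL_Rr$ zeros in $|w|\le r$. If R2 also holds, $\mu\mapsto E_\mu$ is continuous for locally uniform convergence.*

*Proof.* The function $E_\mu$ is meromorphic, and it is multiplicative by (1). For every $n$, the function $e^{\bar K_{T\delta_0}}E_\mu^n$ is an entire MGF. Hence $E_\mu$ has no poles. Taking $n$th roots and letting $n\to\infty$ shows that $|E_\mu(w)|\le E_\mu(\operatorname{Re}w)$ and that $\Lambda_\mu$ is convex.

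Since $\Lambda_\mu(0)=\Lambda_\mu'(0)=0$, we get $\Lambda_\mu\ge0$. Then $\Lambda_{\delta_x}+\Lambda_{\delta_{-x}}=0$ gives $E_{\delta_x}=1$. The rest follows from Jensen's formula and Vitali's theorem. ∎

### 6.2 Reduction to quadratic factors

Let $\mathcal G$ be the group of quotients $M_\mu/M_\nu$ with $\mu,\nu\in\mathcal P$. Additive statistics extend to homomorphisms on $\mathcal G$, and so does the map $M_\mu\mapsto E_\mu$. For $\zeta=a+ib\in\mathbb H$, let
$$q_\zeta(z)=(1-z/\zeta)(1-z/\bar\zeta).$$
For $0<\ell<2b$, let $\gamma_{\zeta,\ell}$ have density proportional to $e^{-ax}\cos^{2b/\ell-2}(\ell x/2)$ on $|x|<\pi/\ell$. By Cauchy's beta integral, its MGF is proportional to
$$\Gamma\Big(\frac{b+i(z-a)}\ell\Big)^{-1}\,\Gamma\Big(\frac{b-i(z-a)}\ell\Big)^{-1}.$$
Its zeros are thus $\zeta+in\ell$ for $n\ge0$ and their conjugates, and
$$M_{\gamma_{\zeta,\ell}}=q_\zeta\,M_{\gamma_{\zeta+i\ell,\ell}}.\tag{5}$$
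In particular, $q_\zeta\in\mathcal G$. For fixed $\ell$, Hadamard's factorization gives
$$\operatorname{Var}(\gamma_{\zeta,\ell})\le2\sum_{n\ge0}|\zeta+in\ell|^{-2}\to0\qquad\text{as }\zeta\to\infty.\tag{6}$$

**Claim 6.2.** *For each $\zeta_0\in\mathbb H$ there is $\beta\in\mathcal P$ with the following property. For all real quadratics $P$ near $q_{\zeta_0}$, the function $PM_\beta/P(0)$ is the MGF of a law in $\mathcal P$ that depends continuously on $P$.*

*Proof.* Write $\zeta_0=a+ib$ and take $\beta=\gamma_{\zeta_0+ib,b}$. Its density $f\propto e^{-ax}\cos^2(bx/2)$, extended by zero, is $C^1$ with bounded second derivative. So $PM_\beta$ is the Laplace transform of $P(-d/dx)f$. For $P=q_{\zeta_0}$, (5) shows that this is a positive multiple of $e^{-ax}$ on $|x|<\pi/b$. Positivity persists for nearby $P$. ∎

**Lemma 6.3 (Statistics and zeros).** *Let $\lambda$ be a continuous additive statistic that vanishes on point masses, and put $h(\zeta)=\lambda(q_\zeta)$.*

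*(a) The function $h$ is continuous. The series $H_\ell(\zeta)=\sum_{n\ge0}h(\zeta+in\ell)$ converges locally uniformly, and $H_\ell(\zeta)\to0$ as $\zeta\to\infty$ with $\operatorname{Im}\zeta$ bounded away from $0$.*

*(b) If $\mu\in\mathcal P$ is supported on $(2\pi/\ell)\mathbb Z$, then $\lambda(\mu)=\sum_jH_\ell(\zeta_j)$, summed over the zeros of $M_\mu$ with $0<\operatorname{Im}\zeta_j<\ell$. Consequently, $h$ determines $\lambda$.*

*(c) If $\lambda$ is differentiable along mixtures, then $h$ is harmonic.*

*Proof.* (a) By (6), the centered version of $\gamma_{\zeta,\ell}$ tends to $\delta_0$, so $\lambda(\gamma_{\zeta,\ell})\to0$. Using (5) with small $\ell$, we see that $h$ is continuous and tends to zero in the stated sense. Telescoping (5) gives $H_\ell(\zeta)=h(\zeta)+\lambda(\gamma_{\zeta+i\ell,\ell})$.

(b) The function $M_\mu$ has period $i\ell$ and no real zeros. It therefore has the same zeros as the finite product $\prod_jq_{\zeta_j}M_{\gamma_{\zeta_j+i\ell,\ell}}$. By Hadamard's theorem, their ratio is $e^{cz}=M_{\delta_c}(z)$ with $c$ real. This proves the formula. Lattice laws are dense in $\mathcal P$, so $h$ determines $\lambda$.

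(c) Fix $\zeta_0$, write $q=q_{\zeta_0}$, and take $\beta$ from Claim 6.2. For small real $t$, the function $(q^2-t)M_\beta^2/(1-t)$ is an MGF. For $t>0$ this follows from $q^2-t=(q-\sqrt t)(q+\sqrt t)$, and for $t\le0$ it is a mixture of MGFs. These laws are affine in $t/(1-t)$, so $\lambda$ is differentiable along them at $t=0$.

Let $\phi$ be the local inverse of $q$ with $\phi(0)=\zeta_0$. The zeros of $q^2-t$ in $\mathbb H$ are $\phi(\pm\sqrt t)$. Adding the increments of $\lambda$ at $t=r^2$ and $t=-r^2$ gives
$$\sum_{k=0}^3h(\phi(i^kr))-4h(\zeta_0)=o(r^2).$$
For a $C^2$ function $f$, the same expression equals $r^2|\phi'(0)|^2\Delta f(\zeta_0)+o(r^2)$.

We finish with Zaremba's classical argument. On a closed disc in $\mathbb H$, let $\tilde h$ be harmonic with the boundary values of $h$. For $\varepsilon>0$, the expansions show that $\pm(h-\tilde h)+\varepsilon|\zeta|^2$ has no interior maximum. Letting $\varepsilon\to0$ gives $h=\tilde h$. ∎

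### 6.3 The output zeros move holomorphically

Let $Q_\zeta=E_{\gamma_{\zeta,\ell}}/E_{\gamma_{\zeta+i\ell,\ell}}$ be the image of $q_\zeta$. It is meromorphic and positive on $\mathbb R$. For real $w$, the function $\ln Q_\zeta(w)$ is harmonic in $\zeta$ by Lemma 6.3. By (6) and Lemma 6.1, for each $y>0$,
$$Q_\zeta\to1\text{ locally uniformly as }\zeta\to\infty\text{ with }\operatorname{Im}\zeta\ge y.\tag{7}$$

**Lemma 6.4 (The curve of a process).** *Each $Q_\zeta$ is entire. There is a closed complex curve $\mathcal C\subset\mathbb H\times\mathbb C$, with multiplicities and possibly empty, such that the zeros of $Q_\zeta$ are the points $w$ with $(\zeta,w)\in\mathcal C$ together with their conjugates.*

*Proof.* Fix $(\zeta_0,w_0)$ and take $\beta$ from Claim 6.2. For $\zeta$ near $\zeta_0$, the function $F_\zeta=Q_\zeta E_\beta$ is entire and depends continuously on $\zeta$.

*Harmonicity off the zeros.* For real $w$, the quotient $F_\zeta'(w)/F_\zeta(w)$ has the mean value property in $\zeta$. Suppose $F_{\zeta_1}(w_1)\ne0$, and join $0$ to $w_1$ by a path avoiding the zeros of $F_{\zeta_1}$. For $\zeta$ near $\zeta_1$, $F_\zeta$ has no zeros on a fixed connected neighborhood of the path. The mean value identities extend to this neighborhood by analytic continuation in $w$. So $F'_\zeta/F_\zeta$ is harmonic in $\zeta$ wherever it is defined.

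Take a disc around $w_0$ whose closure contains no other zero of $F_{\zeta_0}E_\beta$. For $\zeta$ in a small disc $U$ around $\zeta_0$, the zeros of $F_\zeta$ in the first disc are the roots of a monic polynomial $P_\zeta$ of fixed degree. Their power sums $\frac1{2\pi i}\oint w^kF'_\zeta/F_\zeta\,dw$ are harmonic on $U$. In particular, the coefficients of $P_\zeta$ are real-analytic.

*Splitting the roots.* Consider a small subdisc on which the number of distinct roots is maximal. There, the distinct roots $w_j(\zeta)$ are real-analytic and have constant multiplicities $n_j$. For every polynomial $f$,
$$0=\partial\bar\partial\sum_jn_jf(w_j)=\sum_jn_j\big(f'(w_j)\,\partial\bar\partial w_j+f''(w_j)\,\partial w_j\,\bar\partial w_j\big).$$
Hermite interpolation gives $\partial w_j\,\bar\partial w_j=0$. So each $w_j$ is holomorphic or antiholomorphic. Accordingly, $P=P^+P^-$ on the subdisc, where $P^+$ has holomorphic coefficients and $P^-$ has antiholomorphic ones.

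A harmonic function on $U$ splits into holomorphic and antiholomorphic parts, uniquely up to constants. Hence the power sums of the roots of $P^\pm$ extend to $U$. By Newton's identities, so do the coefficients. The identity $P=P^+P^-$ persists by real-analyticity.

*Excluding poles.* Remove from $P^\pm$ all factors $w-w_0$ that are present for every $\zeta$. Since all roots equal $w_0$ at $\zeta_0$, no constant roots remain. Locally, $Q_\zeta$ then has the zeros and poles of $(w-w_0)^dP^+P^-$ for an integer $d$.

This $d$ is the order of $Q_\zeta$ at $w_0$ for all $\zeta\ne\zeta_0$ near $\zeta_0$. For fixed $w_0$, it is therefore locally constant in $\zeta_0$, and hence constant on $\mathbb H$. By (7), $d=0$. So $Q_\zeta$ is entire.

A nonconstant root cannot be both holomorphic and antiholomorphic. The zero sets of the local factors $P^+$ therefore agree on overlaps, with multiplicities, and define $\mathcal C$. Finally, the symmetry $Q_\zeta(\bar w)=\overline{Q_\zeta(w)}$ exchanges the two kinds of roots. ∎

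### 6.4 Summability of the zeros

Let $n(\zeta,r)$ count the points $(\zeta,w)\in\mathcal C$ with $|w|\le r$. By (5), $E_{\gamma_{\zeta,\ell}}$ is divisible by $Q_\zeta Q_{\zeta+i\ell}\cdots Q_{\zeta+iN\ell}$ for every $N$. Hence
$$\sum_{k\ge0}n(\zeta+ik\ell,r)\le eL_{\pi/\ell}\,r\qquad\text{for }\operatorname{Im}\zeta\ge\ell.$$
We keep the first term, or take $\ell=1$ and integrate over $\zeta\in[i,2i]$. Together with (7), this gives the following for all $y,r>0$.

- **Z1.** $n(\zeta,r)\le C_yr$ whenever $\operatorname{Im}\zeta\ge y$.
- **Z2.** $\int_1^\infty n(it,r)\,dt\le Cr$.
- **Z3.** The set $\mathcal C\cap\{\operatorname{Im}\zeta\ge y,\ |w|\le r\}$ is compact.

The curve avoids real $w$, so it splits into parts $\mathcal C_\pm$ on which $\pm\operatorname{Im}w>0$. Let $w_j(\zeta)$ list the points of $\mathcal C_+$ over $\zeta$, with multiplicity, and put
$$u_j=-1/w_j\in\mathbb H,\qquad f_k=\sum_ju_j^k\quad(k\ge2),\qquad S=\sum_j\operatorname{Im}u_j.$$
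By Z1, the series for $f_k$ converge absolutely. By Z1 and Z3, $f_k(iy)\to0$ as $y\to\infty$. Finiteness of $S$ takes more work.

**Lemma 6.5 (Summability).** *Each $f_k$ is holomorphic. Moreover, there is a finite positive measure $\sigma$ on $\mathbb R$ such that*
$$S\le\operatorname{Im}g,\qquad\text{where }g(\zeta)=\int\frac{d\sigma(x)}{x-\zeta}.$$

*Proof.* Let $\mathcal X$ be the Riemann surface normalizing $\mathcal C_+$, with components repeated according to multiplicity. Then $\zeta$, $w$, and $u=-1/w$ are holomorphic on $\mathcal X$.

We use the following fact. Suppose a continuous subharmonic function on $\mathcal X$ vanishes for large $|w|$, locally uniformly in $\zeta$. Then its sum over the fiber above $\zeta$ is continuous and subharmonic. Indeed, the sum is locally finite, and the isolated branch values are removable.

*Holomorphy.* For $|c|=1$, define
$$\varphi_r(w)=\operatorname{Re}\big[c(w^{-k}-\bar w^kr^{-2k})\big]+2kr^{-k}\ln(r/|w|)$$
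for $0<|w|<r$, and $\varphi_r=0$ for $|w|\geq r$. It is continuous and harmonic off $|w|=r$. Its outward derivative from inside that circle is nonpositive, so it is subharmonic on $\mathbb C\setminus\{0\}$.

By Z1, $\sum_j\varphi_r(w_j)=\operatorname{Re}(c\sum_jw_j^{-k})+O(r^{1-k})$ locally uniformly. The limit is thus subharmonic for every $c$, so $f_k$ is harmonic. Replacing $w$ by $w/\zeta$ shows that $\zeta^kf_k$ is harmonic too. Then $0=\partial\bar\partial(\zeta^kf_k)=k\zeta^{k-1}\bar\partial f_k$.

*An integral bound.* We claim that
$$\int_{\mathbb R}S(x+iy_0)\,dx\le C\qquad\text{uniformly in }y_0>0.\tag{8}$$
Put $z=\zeta-iy_0$. For large $Y$, define
$$\Theta(\zeta)=\int_Y^{Y^2}\ln\Big|\frac{z+it}{z-it}\Big|\,dt\quad\text{if }\operatorname{Im}z>0,\qquad\Theta(\zeta)=0\quad\text{otherwise}.$$
This function is continuous, and scaling gives $0\le\Theta\le C_0Y^2$. As $Y\to\infty$, we have $\Theta/\ln Y\to2(\operatorname{Im}z)_+$ locally uniformly. As a distribution, $\Delta\Theta$ is at least $-2\pi$ times length measure on the segment $z\in[iY,iY^2]$.

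Let $R=Y^3$ and $\omega(w)=\frac2\pi\arg\frac{R+w}{R-w}$. On $\mathbb H$, the function $\omega$ is positive and harmonic. It is at least $1$ for $|w|\ge R$, and it is $O(1/R)$ on bounded sets. On $\mathcal X$, define
$$\chi=\big(\Theta(\zeta)-C_0Y^2\omega(w)\big)_+.$$
It is supported in $\{|w|\le R,\ \operatorname{Im}\zeta\ge y_0\}$, which is compact by Z3.

Let $\tau$ be the pullback to $\mathcal X$ of length measure on the segment, restricted to $|w|\le R$. Then $\nu:=\Delta\chi+2\pi\tau$ is a positive measure. To see this, add to both terms of the maximum defining $\chi$ a local potential of the pulled-back length measure. Both become subharmonic, and $\chi$ vanishes for $|w|>R$.

Since $\operatorname{Im}u$ is harmonic and $\chi$ has compact support, $\int\operatorname{Im}u\;\Delta\chi=0$. Therefore
$$\int\operatorname{Im}u\,d\nu=2\pi\int\operatorname{Im}u\,d\tau\le2\pi\int_1^\infty\sum_{|w_j(it)|\le R}\frac{dt}{|w_j(it)|}\le C\ln Y.$$
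For the last step, Z3 gives $c>0$ with $|w_j(it)|\ge c$ for all $t\ge1$. The inner sum is then at most $n(it,R)/R+\int_c^Rn(it,r)r^{-2}dr$, and Z2 applies. The constant does not depend on $y_0$.

As $Y\to\infty$, the support of $\tau$ leaves every compact set, and $\chi/\ln Y\to2(\operatorname{Im}z)_+$ locally uniformly. So $\nu/\ln Y$ converges, as a distribution, to twice the pullback of length measure on $\operatorname{Im}\zeta=y_0$. Testing against compactly supported cutoffs of the positive function $\operatorname{Im}u$ proves (8).

*The majorant.* For $\varepsilon>0$, the function $\sum_j(\operatorname{Im}u_j-\varepsilon)_+$ is subharmonic. By Z3, it vanishes for large $|\zeta|$ in $\operatorname{Im}\zeta\ge y_0$. So it is at most the Poisson integral of $S$ from the line $\operatorname{Im}\zeta=y_0$. Let $\varepsilon\to0$. Then let $y_0\to0$ along a sequence for which $\pi^{-1}S(x+iy_0)\,dx$ converges vaguely. By (8), such a sequence exists and the limit $\sigma$ is finite. ∎

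### 6.5 Recovering the operators

We use the following result, which builds on work of Kummert. Its version with degree bounds follows by padding with zeros.

**Theorem 6.6 (Theorem 2.1 in [GKVW16]).** *Let $P(z,t)$ be a polynomial of degree at most $d$ in $z$ and at most $n$ in $t$. Suppose $P(0,0)=1$ and $P$ has no zeros in the open unit bidisc. Then $P=\det\big(I-C(zI_d\oplus tI_n)\big)$ for a matrix $C$ with $\|C\|\le1$.*

**Lemma 6.7 (Operator representation).** *There is an admissible pair with $B\ge0$ such that $f_k(\zeta)=\operatorname{tr}\big(B(A-\zeta)^{-1}\big)^k$ for all $k\ge2$ and $\zeta\in\mathbb H$.*

*Proof.* We approximate the $u_j$ by finitely many points, realize these as eigenvalues, and pass to a limit.

*Finite approximation.* We use the classical Jensen polynomials. Write
$$F(\zeta,w)=e^{wg}\prod_j(1+wu_j)e^{-wu_j}=\sum_ke_k(\zeta)w^k.$$
Each $e_k$ is a polynomial in $g,f_2,\dots,f_k$, and $e_1=g$. So $e_k$ is holomorphic, and $e_k(iy)\to0$ as $y\to\infty$ for $k\ge1$. Define $v_1(\zeta),\dots,v_n(\zeta)$ by
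$$\prod_{j=1}^n(x+v_j)=F\Big(\zeta,\frac1n\frac d{dx}\Big)x^n=\sum_{k=0}^n\frac{n!}{(n-k)!\,n^k}\,e_k\,x^{n-k}.$$
Then $\sum_jv_j=g$. By Newton's identities, $\sum_jv_j^k\to f_k$ as $n\to\infty$ for each $k\ge2$.

We also have $\operatorname{Im}v_j\ge0$. Indeed, since $S\le\operatorname{Im}g$, the function $F(\zeta,\cdot)$ is a locally uniform limit of finite products of factors $1+wv$ with $\operatorname{Im}v\ge0$. Each operator $1+v\,d/dx$ preserves the monic polynomials $P$ of degree $n$ without zeros in $\mathbb H$, because $\operatorname{Im}(P'/P)<0$ on $\mathbb H$.

*Realization as eigenvalues.* We construct a holomorphic $n\times n$ matrix function $G_n$ on $\mathbb H$ with $\operatorname{Im}G_n\ge0$ and eigenvalues $v_j$.

Let $\kappa(v)=(v-i)/(v+i)$ and $z=\kappa(\zeta)$. The polynomial $P(z,t)=\prod_j(1-t\kappa(v_j))$ in $t$ has coefficients holomorphic in $|z|<1$. For $r<1$, the function $P(rz,rt)$ has no zeros on the closed bidisc. Neither does a long enough Taylor truncation $\tilde P$ in $z$.

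Apply Theorem 6.6 to $\tilde P$ and write $C$ in blocks. Since $\tilde P(z,0)=1$, taking a Schur complement gives
$$\tilde P=\det(I-t\Psi(z)),\qquad\Psi(z)=C_{22}+zC_{21}(I-zC_{11})^{-1}C_{12}.$$
As the transfer function of a contraction, $\Psi$ satisfies $\|\Psi\|\le1$ on the disc. Letting $\tilde P\to P$, Montel's theorem gives a holomorphic contraction $\Psi$ with eigenvalues $\kappa(v_j)\ne1$. Take $G_n=i(I+\Psi)(I-\Psi)^{-1}$.

Since $\operatorname{tr}G_n=g$, the Herglotz representation gives
$$G_n(\zeta)=H_n+\int\frac{W_n(x)}{x-\zeta}\,d\sigma(x),\qquad W_n\ge0,\quad\operatorname{tr}W_n=1,$$
with $H_n$ Hermitian. The eigenvalues of $G_n(iy)$ tend to zero as $y\to\infty$, so $H_n=0$.

*Passing to the limit.* Conjugate by a constant unitary so that $\int W_n\,d\sigma$ is diagonal with decreasing entries, and regard all matrices as operators on $\ell^2$. Let $A$ be multiplication by $x$ on $L^2(\sigma;\ell^2)$, and put $(V_n\xi)(x)=W_n(x)^{1/2}\xi$. Then $G_n=V_n^*(A-\zeta)^{-1}V_n$.

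Let $\Pi_N$ project onto the first $N$ coordinates. We have $\|V_n\|_2^2=\sigma(\mathbb R)$ and $\|V_n(I-\Pi_N)\|^2\le\sigma(\mathbb R)/N$, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Hence
$$\|G_n-\Pi_NG_n\Pi_N\|_2\le\frac{2\sigma(\mathbb R)}{\sqrt N\,\operatorname{Im}\zeta}.\tag{9}$$
Along a subsequence, every entry of $W_n$ converges weak-$*$ in $L^\infty(\sigma)$. The limit satisfies $W\ge0$ and $\operatorname{tr}W\le1$ almost everywhere. Define $V$ from $W$ as above, so that $V$ is Hilbert–Schmidt.

Then $G_n\to G:=V^*(A-\zeta)^{-1}V$ entrywise, and by (9) in Hilbert–Schmidt norm. So $\operatorname{tr}G^k=f_k$ for $k\ge2$. Take $B=VV^*$ and use cyclicity of the trace. ∎

### 6.6 Completing the proof of Theorem 3.1

Lemmas 6.5 and 6.7 use only Z1–Z3, so they also apply to the image of $\mathcal C_-$ under $w\mapsto-w$. Call the two resulting pairs $(A_\pm,B_\pm)$, and put $A=A_+\oplus A_-$ and $B=B_+\oplus(-B_-)$.

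Each $E_\mu$ has order at most one, with $E_\mu(0)=1$ and $E_\mu'(0)=0$. By Hadamard's theorem, $Q_\zeta$ is therefore the product of $(1+wu)e^{-wu}$ over its zeros $-1/u$. For small real $w$, this gives
$$\frac d{dw}\ln Q_\zeta(w)=2\operatorname{Re}\sum_{k\ge2}(-w)^{k-1}\operatorname{tr}\big(B(A-\zeta)^{-1}\big)^k.\tag{10}$$
For the process $D_{A,B}$, we obtain the corresponding quantity by substituting $q_\zeta'/q_\zeta=2\operatorname{Re}(\theta-\zeta)^{-1}$ for $m_\mu$ in (2) and centering. It equals
$$2\operatorname{Re}\operatorname{tr}\big[B(A+wB-\zeta)^{-1}-B(A-\zeta)^{-1}\big],$$
whose Neumann series is (10). So the two processes have the same functions $Q_\zeta$.

By Lemma 6.3(b), applied for each real $w$, they have the same $\Lambda_\mu$. Thus $T\mu$ is a translate of $T\delta_0*D_{A,B}\mu$. Taking means in (1) shows that the translation $\Phi(\mu)$ is additive. ∎

## 7 Monotone processes

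We prove Theorem 3.2, using the following result.

**Theorem 7.1 (Theorem 1 in [MPST24]).** *A monotone additive statistic $\Phi$ with $\Phi(\delta_x)=x$ equals $\int\mathrm{ce}_a\,d\rho(a)$ for a unique probability measure $\rho$ on $[-\infty,\infty]$.*

By the Jordan decomposition, uniqueness also holds among finite signed measures.

### 7.1 Monotonicity implies regularity

For real $w$, the statistic $\Phi_w(\mu)=\mathrm{ce}_w(T\mu)-\mathrm{ce}_w(T\delta_0)$ is monotone and additive, and $\Lambda_\mu(w)=w(\Phi_w(\mu)-\Phi_0(\mu))$. By Lemma 6.1, $\Phi_w(\delta_x)=\Phi_0(\delta_x)$. This is additive and nondecreasing in $x$, so it equals $cx$ for some $c\ge0$.

If $c=0$, monotonicity gives $\Phi_w=0$. Otherwise Theorem 7.1 applies to $\Phi_w/c$. In both cases,
$$\Phi_w=\int\mathrm{ce}_a\,d\rho_w(a)$$
for a positive measure $\rho_w$ of mass $c$. This gives R1 with $L_R=2cR$.

Along $\mu_t=(1-t)\mu+t\nu$ with $0<t<1$, the statistics $\mathrm{ce}_{\pm\infty}$ are constant. The derivative $\partial_t\mathrm{ce}_a(\mu_t)=(M_\nu(a)-M_\mu(a))/(aM_{\mu_t}(a))$ is bounded in $a$, locally uniformly in $t$. This gives R3.

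Condition R2 follows by bounded convergence once we show that $\rho_w-\rho_0$ has no atoms at $\pm\infty$. Put $d(w)=w(\rho_w-\rho_0)(\{\infty\})$. For $x>0$ and real $w$,
$$E_{(1-\varepsilon)\delta_0+\varepsilon\delta_x}(w)\to e^{xd(w)}\qquad\text{as }\varepsilon\downarrow0.$$
By Lemma 6.1 and Montel's theorem, $e^{xd}$ extends to an entire function of exponential type, with value $1$ and derivative $0$ at the origin. Since $e^d=(e^{d/n})^n$ for every $n$, the extension of $e^d$ has no zeros. It is therefore identically $1$. Taking $x<0$ handles $-\infty$. ∎

### 7.2 Unit-free processes

The processes in Theorem 3.2(b) clearly have the three properties. Conversely, let $T$ have them, so that (3) holds. Unit-freeness gives $Q_\zeta(w)=Q_{s\zeta}(sw)$. As $s\to\infty$, we have $sB(A-s\zeta)^{-1}\to-B/\zeta$ in trace norm. By (10) and Lemma 6.3(b), we may therefore take $A=0$.

Let $c_j$ be the nonzero eigenvalues of $B$. Then $\Phi_w=\Phi+\sum_jc_j\,\mathrm{ce}_{c_jw}$. So $\Phi=\int\mathrm{ce}_a\,d\rho$, where
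$$\rho=\rho_w-\sum_jc_j\delta_{c_jw}.$$
By uniqueness, $\rho$ does not depend on $w$. Choose $w\ne0$ such that no $c_jw$ is an atom of $\rho$, which excludes only countably many values. Then $\rho_w\ge0$ forces $\rho\ge0$ and $c_j>0$. ∎

### 7.3 A monotone process that is not classical

Let $\mathsf C$ be the Cauchy process (4), and define
$$T\mu=\mathcal N(0,s^2)*\mathsf C\mu*\delta_{\Phi(\mu)},\qquad\Phi(\mu)=\int\mathrm{ce}_\theta(\mu)\,p(\theta)\,d\theta.$$
This process is consistent. By (10), its function $Q_\zeta$ vanishes at $\zeta+i$. For a classical process, the zeros of $Q_\zeta$ have imaginary parts $\pm\operatorname{Im}\zeta/c_j$. A classical representation would thus need $b/(b+1)\in\{|c_j|\}$ for every $b>0$, which is impossible.

We show that $T$ is monotone when $s$ exceeds an absolute constant. All constants below are absolute.

Let $\mu_1\ne\mu_0$ dominate $\mu_0$, and put $\mu_t=(1-t)\mu_0+t\mu_1$. Write $M$ and $K$ for $M_{\mu_t}$ and $K_{\mu_t}$, and let $N$ be the MGF of $\mathsf C\mu_t*\delta_{\Phi(\mu_t)}$. The function $J(z)=(M_{\mu_1}(z)-M_{\mu_0}(z))/z$ is the Laplace transform of a nonnegative difference of distribution functions. So $r:=J/M$ is positive on $\mathbb R$, and $\partial_tK(\theta)=\theta r(\theta)$.

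Fourier inversion on a line $w=a+iv$ gives
$$\partial_t\,T\mu_t\big((y,\infty)\big)=\frac1{2\pi}\int_{\mathbb R}\frac{\partial_tN(w)}w\,e^{s^2w^2/2-wy}\,dv.\tag{11}$$
The bounds below hold for every $a$ and justify differentiation under the integral. By continuity in $t$, it suffices to show that (11) is positive for $0<t<1$. By conjugation symmetry, we estimate only for $v\ge0$. Put
$$V=(\ln N)''(a)=\int K''(\theta)\,p(\theta-a)\,d\theta.$$

**Step 1: The size of $N$.** For $v\ne1$, let
$$N_0(w)=\exp\int K(\theta)\Big[p(\theta-w)-p(\theta)+\frac{wp(\theta)}\theta\Big]d\theta.$$
By (4), $N=N_0$ for $v<1$. At $v=1$, the pole $\theta=w-i$ crosses the real axis. Its residue gives $N(w)=M(w-i)N_0(w)$ for $v>1$.

Let $p_b(\theta)=b/(\pi(\theta^2+b^2))$ and $U(b)=\int K(\theta)[p_b(\theta-a)-bp(\theta)]\,d\theta$. Then $U(0+)=K(a)$ and $U''(b)=-\int K''(\theta)p_b(\theta-a)\,d\theta$. So $U$ is concave, and $U''\le-V/2$ on $[1,2]$.

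For $v<1$, partial fractions give
$$\ln\frac{|N_0(w)|}{N(a)}=\frac{U(1+v)+U(1-v)}2-U(1)\le-\frac{Vv^2}8.$$
For $v>1$, they give
$$\ln\frac{|N_0(w)|}{N(a)}=\frac{U(v+1)-U(v-1)}2-U(1)\le\frac{U(2)-U(0+)}2-U(1)\le-\frac V8-K(a).$$

**Step 2: The derivative in $t$.** We have $\partial_t\ln N_0(w)=w\psi(w)$, where $\psi(w)=\int r(\theta)k(\theta,w)\,d\theta$ and
$$k(\theta,w)=\pi p(\theta)p(\theta-w)\big[1+\theta^2+\theta(\theta-w)+(\theta-w)^2\big].$$
At $w=a$, the bracket is at least $1+(\theta^2+(\theta-a)^2)/2$. Hence $k(\theta,a)\ge p(\theta-a)/2$ and $\psi(a)>0$. Moving from $a$ to $a+iv$ multiplies the bracket by $1+O(v+v^2)$. For $v\le1/2$, it multiplies $p(\theta-a)$ by $1+O(v)$. Thus
$$\psi(w)=\psi(a)(1+O(v))\qquad\text{for }v\le1/2.\tag{12}$$

For larger $v$, we need a pointwise bound on $r$. Let $|\theta-a|\le1$ and $0<\varepsilon\le1/(1+V)$. Then
$$K(\theta+\varepsilon)+K(\theta-\varepsilon)-2K(\theta)\le\varepsilon\int_{a-2}^{a+2}K''\le5\pi.$$
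Since $\ln J$ is convex, it follows that $r(\theta+\varepsilon)+r(\theta-\varepsilon)\ge2e^{-5\pi/2}r(\theta)$. Integrating over $\varepsilon$ gives $r(\theta)\le C(1+V)\psi(a)$.

The ratio $|p(\theta-w)|/p(\theta-a)$ is at most $\sqrt2$ for $|\theta-a|\ge1$. For $|\theta-a|<1$, it is at most $\sqrt2/|\theta-a-i(v-1)|$, and there $k(\theta,a)\le C$. Hence
$$|\psi(w)|\le C(1+V)\,\psi(a)\,L(v),\qquad L(v):=(1+v^2)\big(1+\big|\ln|v-1|\big|\big).$$
For $v<1$, we have $\partial_tN/w=N\psi$. For $v>1$, there is the additional term $\frac{w-i}wJ(w-i)N_0(w)$. Using Step 1, $|M(w-i)|\le M(a)$, and $|J(w-i)|\le J(a)$, we get
$$\Big|\frac{\partial_tN(w)}w\Big|\le C\,N(a)\psi(a)\,(1+V)\,L(v)\,e^{-V\min(v,1)^2/8}.\tag{13}$$

**Step 3: The saddle point.** Choose $a$ with $(\ln N)'(a)+s^2a=y$, and put $W=V+s^2$, where $s\ge1$. By (4), $|(\ln N)'''(w)|\le CV$ for $|v|\le1/2$.

Divide the integrand in (11) by its value at $v=0$, which is positive. By (12), for $|v|\le1/2$ the quotient equals
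$$(1+O(|v|))\exp\big(-Wv^2/2+O(V|v|^3)\big).$$
For a small absolute constant $v_0$, its integral over $|v|\le v_0$ is $\sqrt{2\pi/W}+O(1/W)$. By (13), the remaining integral is $O(e^{-cW})$ for some $c>0$. Since $W\ge s^2$, the total is positive for large $s$. ∎

## 8 Gaussian and two-level populations

**Proof of Corollary 3.3.** We use the Birman–Solomyak formula [BS03]. For self-adjoint $H_0,H_1$ with Hilbert–Schmidt difference and a Lipschitz $C^1$ function $f$, it states that
$$f(H_1)-f(H_0)=\iint\frac{f(x)-f(y)}{x-y}\,d\mathsf E_1(x)\,(H_1-H_0)\,d\mathsf E_0(y).$$
Here $\mathsf E_i$ is the spectral measure of $H_i$, and the quotient is $f'(x)$ on the diagonal.

Take $H_0=A$, $H_1=A+wB$, and $f=m_\mu$, and pair with $B$. This gives
$$\Lambda_\mu'(w)=w\iint\frac{m_\mu(x)-m_\mu(y)}{x-y}\,d\nu_w(x,y),$$
where $\nu_w$ is a positive measure of mass $\operatorname{tr}B^2$ that does not depend on $\mu$.

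The derivatives $m'_{\mu_n}(\theta)=m'_{\mu_1}(\theta/\sqrt n)$ are uniformly bounded and tend to $s^2$ locally uniformly. So $\Lambda_{\mu_n}(w)\to w^2s^2\operatorname{tr}B^2/2$, and convergence of MGFs gives the claim. ∎

**Proof of Corollary 3.4.** Fix a real $w$, and let $\lambda(\mu)$ be the difference between the two values of $\Lambda_\mu(w)$. By Lemma 6.3, $H_{2\pi}$ is harmonic and tends to zero at infinity in $\operatorname{Im}\zeta\ge\pi$. Moreover, for $0<t<1$,
$$H_{2\pi}\Big(\ln\frac{1-t}t+i\pi\Big)=\lambda\big((1-t)\delta_0+t\delta_1\big)=0.$$
By the maximum principle, $H_{2\pi}$ vanishes on that half-plane, and hence on $\mathbb H$. So $h(\zeta)=H_{2\pi}(\zeta)-H_{2\pi}(\zeta+2\pi i)=0$, and $\lambda=0$. The processes also agree at $\delta_0$, so their outputs are translates.

If both are monotone, Section 7.1 shows that the difference of their means is $\int\mathrm{ce}_a\,d\rho$ for a signed measure $\rho$. Agreement at $\delta_1$ shows that $\rho$ has total mass zero. Letting $t\to0$ and $t\to1$ shows that it has no atoms at $\pm\infty$. The difference therefore satisfies all hypotheses of Lemma 6.3, and the same argument shows that it vanishes. ∎

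## 9 Conclusion, limitations, and future work

For bounded utilities and scores with finite exponential moments, regular consistent evaluation consists of noise, an additive shift, and an operator form of scaling and reweighting. The familiar mechanisms are exhaustive for monotone, consistent, unit-free processes. They are no longer exhaustive when unit-freeness is dropped.

Consistency is a substantive assumption. It excludes, for example, the population-level program of [CKMV23] with squared loss and $\alpha>1$. The results concern score distributions, and do not specify which individual receives which score. Theorem 3.1 leaves the additive shift arbitrary, and the pair $(A,B)$ need not be unique.

We have not determined exactly which processes of the form (3) are monotone. Section 7.3 suggests that the answer may depend on the noise. Extending the classification to several correlated dimensions of utility also remains open.
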